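# The Price of Batching: Tight Round–Work Bounds for Candidate Completion in Generative Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

Candidate completion certifies a generative recommender's global Top-$K$ by scoring batches of identifiers until prefix bounds exclude every other item. How close can its work come to the smallest certificate when the number of batches is limited? We answer this in the worst case, for a known catalog and a generator accessed only through teacher forcing. With $n$ items, length-$L$ identifiers over unrestricted alphabets and $r$ rounds, the best ratio of work to certificate size is $n^{\alpha(r,L)}$, up to factors polynomial in $r$. An explicit recursion gives $\alpha$. For $L\ge r$, the exponents are $1,1,\frac23,\frac47,\frac{12}{23},\ldots$ and decay as $1/\sqrt r$. With unlimited rounds the best ratio is $\Theta(D)$, where $D=\min\{L,\lceil\log_2n\rceil\}$. Attaining ratio $cD$, for any constant $c\ge8$, takes $\Theta(D\log n)$ rounds. The upper bounds are deterministic and certify every cutoff under any known item correction. The lower bounds hold for randomized Top-1 retrieval without a correction, even when no certificate is required.

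## 1 Introduction

A generative recommender ranks items by the likelihood of their identifiers (Rajput et al., 2023), and beam search can discard the best item before its identifier is complete. Beyond the Beam (BB; Zhao et al., 2026) recovers such items by candidate completion. It bounds each omitted item by a retained prefix score plus a known correction. It then evaluates the largest bounds in teacher-forced batches, and stops when no remaining bound reaches the $K$th score.

At a budget of 80 additional items, BB certifies between 4% and 78% of the queries in its T5 experiments, depending on the dataset. Its authors name tighter completion bounds as a next step. We ask how far any change to the bounds, priorities or batch sizes can go. Two resources matter: the total number of evaluations, and the number of sequential rounds in which they are made.

The benchmark for work is $\mathrm{OPT}$, the fewest evaluations that certify the given query. A procedure does not know $\mathrm{OPT}$, so a large batch may be wasteful. It also does not know where probability lies inside a promising subtree, so a small batch may reveal little. Either difficulty alone can be handled in $r$ rounds at an overhead of roughly $n^{1/r}$.

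We show that together they cost roughly $n^{1/\sqrt r}$ when $L\ge r$. A larger batch is justified only after the current promising subtrees have been searched to the bottom. That batch then admits further subtrees, which must be searched in turn. We express this interaction as a recursion and prove that it gives the optimal exponent for every number of rounds and every identifier length.

The recursion yields both a completion procedure and a family of hard generators. For four-token identifiers, as used in BB, five rounds permit overhead $\Theta(\sqrt n)$ and no better. A second result covers many rounds. For identifiers of length at least $\log_2 n$, the best overhead is $\Theta(\log n)$, and reaching it takes $\Theta(\log^2n)$ rounds. All lower bounds are unconditional in the black-box model of Section 2 and use ordinary prefix-local generators.

## 2 Problem Formulation

Fix a user history and identify items with their identifiers. The catalog is a known set $A\subseteq\Sigma_1\times\cdots\times\Sigma_L$ of at most $n$ items, where $L\ge2$ and the alphabets are finite. An unknown generator assigns a positive next-token distribution $p(\cdot\mid v)$ to each prefix $v$. As in BB, probabilities are not renormalized over the catalog. Write $P(v)$ for the product of the token probabilities along $v$.

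A *node* is a proper prefix of an item, and the empty prefix is the root. Let $A(v)$ be the set of items below $v$, and call $|A(v)|$ its *size*. Given known corrections $d_i$, the item scores and node bounds are

$$
F(i)=\log P(i)+d_i,\qquad U(v)=\log P(v)+\max_{i\in A(v)}d_i. \tag{1}
$$

The task is to return $K\le|A|$ items of highest score.

**Evaluations and certificates.** Evaluating an item by teacher forcing returns $p(\cdot\mid v)$ for each of its $L$ proper prefixes. These nodes become *expanded*. An item is *scored* once its parent is expanded. The *frontier* consists of the unexpanded nodes whose proper ancestors are all expanded. Their bounds are known, and their subtrees partition the unscored items.

The evaluations form a *certificate* if at least $K$ items are scored and the $K$th largest known score $\widehat F$ satisfies

$$
\widehat F>\max_{v\text{ in the frontier}}U(v),\qquad \max\varnothing=-\infty. \tag{2}
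$$

This is BB's stopping test, with the bounds refreshed after every evaluation. Let $\mathrm{OPT}$ be the smallest number of evaluations in a certificate.

**Rounds and competitive ratio.** An *$r$-round procedure* submits at most $r$ batches of items. The contents and size of a batch may depend on earlier answers and on random bits. On every instance, the procedure must return a correct Top-$K$ with probability at least $2/3$. It need not use (1) or (2).

Its *work* is the total number of evaluations. It has *ratio* $\rho\ge1$ if its expected work is at most $\rho\cdot\mathrm{OPT}$ on every instance. Let $\rho(n,r,L)$ be the infimum of the achievable ratios.

The model includes beam search, because a prefix can be expanded by evaluating any item below it. Charging for distinct expanded prefixes instead of items changes the optimal ratio by a factor of at most $L$.

## 3 Completion Limits and Matching Guarantees

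We first identify the smallest certificate. We then give the optimal ratio for a given number of rounds, and the number of rounds needed for a given ratio.

### 3.1 The smallest certificate

Let $F^*$ be the $K$th largest score in the catalog. Call a node *critical* if $U(v)\ge F^*$. The following lemma adapts the classical description of the nodes that best-first search must expand (Dechter and Pearl, 1985; see also Chaudhari, 2026).

**Lemma 1 (Critical nodes).** *Test (2) holds exactly when every critical node is expanded, or equivalently when the frontier has no critical node. $\mathrm{OPT}$ equals the number of critical nodes without a critical child. The frontier never contains more than $\mathrm{OPT}$ critical nodes.*

Evaluating one item below the best frontier node at each step therefore has ratio at most $L$. BB keeps the bounds of its initial beam search fixed, which can be far more expensive.

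**Proposition 1 (Fixed bounds).** *For every $L\ge2$ and beam width $1\le W<n$, there is an instance with $K=1$ and $\mathrm{OPT}=1$ on which BB needs $n-W$ additional evaluations to satisfy its stopping test.*

Refreshing the bounds removes that example. The limits below apply to every procedure.

### 3.2 The exact exponent for limited rounds

Write $u_+=\max\{u,0\}$. For a real number $T\ge1$, define successively, for $t=1,2,\ldots$,

$$
\begin{aligned}
x_t&=\min\Big\{y\ge0:\ \ y+\sum_{s<t}(z_s-y)_+\le T,\quad \big|\{s:2\le s<t,\ z_s>y\}\big|\le L-2\Big\},\\
z_t&=x_t+1.
\end{aligned} \tag{3}
$$

Stop at the first index with $z_t\ge T$, and call that index $R_L(T)$. Put

$$
T_{r,L}=\sup\{T\ge1:R_L(T)\le r\},\qquad \alpha(r,L)=1/T_{r,L}.
$$

We write $L=\infty$ when the second constraint in (3) is omitted. Thus $\alpha(r,L)=\alpha(r,\infty)$ whenever $L\ge r$.

**Theorem 1 (Round–work trade-off).** *For all $n\ge2$, $r\ge1$ and $L\ge2$,*

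$$
\frac{n^{\alpha(r,L)}}{84\,r^5}\ \le\ \rho(n,r,L)\ \le\ 3r^2\,n^{\alpha(r,L)}. \tag{4}
$$

*The upper bound is achieved by a deterministic procedure that always ends with a certificate. The lower bound holds already for $K=1$ and $d\equiv0$. If $L\ge1+2\log_2n$, the lower bound also holds over binary alphabets, with exponent $\alpha(r,\infty)$.*

To interpret (3), let $C$ be the desired ratio and write $n=C^T$. Consider $C^y$ promising subtrees with $C^{T-y}$ items each. For $z\ge y$, a batch of $C^z$ evaluations can give each subtree $C^{z-y}$ of them. This shrinks its unresolved part by that factor and descends at least one level.

The two constraints in (3) say that the earlier batches have exhausted neither the size nor the depth of these subtrees. The smallest such scale is $x_t$. Since $\mathrm{OPT}$ may still be about $C^{x_t}$, round $t$ can afford only about $C^{x_t+1}$ evaluations.

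**Proposition 2 (Growth of the exponent).** *If $L\ge r$, then*

$$
\sqrt r-1\le T_{r,L}\le\sqrt r.
$$

*For every finite $L\ge2$,*

$$
\frac{r-1}{L-1}\le T_{r,L}\le\frac{r-1}{L-1}+L-1.
$$

In particular, $\rho(n,r,L)=n^{(1+o(1))/\sqrt r}$ when $L\ge r$, $r\to\infty$ and $r=o\big((\log n/\log\log n)^2\big)$.

Small cases can be computed by hand. For example, $L\ge3$ and $1<T<2$ give $z_1=z_2=1$ and $z_3=3-T$, so three rounds suffice exactly when $T\le3/2$. Table 1 lists further values.

**Table 1.** The exponent $\alpha(r,L)$.

| | $r=1$ | $r=2$ | $r=3$ | $r=4$ | $r=5$ | $r=6$ |
|---|---|---|---|---|---|---|
| $L=2$ | 1 | 1 | 1/2 | 1/3 | 1/4 | 1/5 |
| $L=3$ | 1 | 1 | 2/3 | 1/2 | 1/2 | 1/3 |
| $L=4$ | 1 | 1 | 2/3 | 4/7 | 1/2 | 5/11 |
| $L\ge r$ | 1 | 1 | 2/3 | 4/7 | 12/23 | 9/19 |

### 3.3 Rounds needed for near-optimal work

The polynomial factors in (4) matter once the ratio is polylogarithmic. A separate argument determines the number of rounds, up to absolute constants, all the way down to the optimal order of work.

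**Theorem 2 (Many rounds).** *Let $n\ge8$, $L\ge2$ and $D=\min\{L,\lceil\log_2n\rceil\}$.*

1. *Every procedure has ratio at least $(D-4)/3$, whatever its number of rounds.*
2. *Let $8\le\Lambda\le n$ and $\tau=\log n/\log\Lambda$. The smallest number of rounds that permits ratio $\Lambda D$ is $\Theta(\tau\min\{L,\tau\})$.*

*The upper bound is deterministic and certifying. The lower bounds hold for $K=1$ and $d\equiv0$.*

For constant $\Lambda$, the round count is $\Theta(D\log n)$. The cost of descending the trie and the cost of discovering $\mathrm{OPT}$ therefore multiply.

## 4 Subtree Splitting and Scheduled Candidate Completion

The procedures behind both theorems use bounds to choose subtrees, and catalog counts to choose items within them.

### 4.1 Splitting the best frontier nodes

For a node $v$ of size $a$, list $A(v)$ in lexicographic order. Let $\operatorname{Split}(v,b)$ select the items at positions $\lceil ja/b\rceil$, for $j=1,\ldots,b$.

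Let $\operatorname{Sweep}(k,b)$ be the union of $\operatorname{Split}(v,b)$ over the $k$ frontier nodes of largest bound, or over the whole frontier if it is smaller. It selects at most $kb$ items.

**Lemma 2 (Progress of a sweep).** *After $\operatorname{Split}(v,b)$ is evaluated, $v$ is expanded and every unexpanded node below $v$ has size less than $|A(v)|/b$.*

*Suppose $k\ge\mathrm{OPT}$ and a batch contains $\operatorname{Sweep}(k,b)$. Then every critical node $w$ of the new frontier is a proper descendant of a critical node $v$ of the old frontier, with $|A(w)|<|A(v)|/b$.*

If $\mathrm{OPT}$ were known, $r$ rounds of $\operatorname{Sweep}(\mathrm{OPT},\lceil n^{1/r}\rceil)$ would thus produce a certificate.

### 4.2 Scheduling several scales at once

Because $\mathrm{OPT}$ is unknown, each round works on every later scale that it can afford.

> **Algorithm 1: Scheduled completion**
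>
> **Input:** catalog, corrections, cutoff $K$, parameter $T\ge1$.
>
> Set $C=n^{1/T}$. Compute $x_t$, $z_t$ and $R=R_L(T)$ from (3). For $s=1,\ldots,R$:
>
> 1. Start the batch with $\operatorname{Split}(\text{root},\lceil C^{z_s}\rceil)$.
> 2. For every $t$ with $s<t\le R$ and $x_t\le z_s$, add $\operatorname{Sweep}(\lfloor C^{x_t}\rfloor,\lceil C^{z_s-x_t}\rceil)$.
> 3. Evaluate the batch. If (2) holds, return the $K$ best scored items.

Round $t$ is reached only when $\mathrm{OPT}\ge C^{x_t}$, so its work is at most $2RC\cdot\mathrm{OPT}$. Appendix A proves this claim and all the results above.

## 5 Related Work

**Certified decoding.** Stopping rules based on monotone prefix scores appear in Huang et al. (2017) and Meister et al. (2020). Zhao et al. (2026) apply them to corrected catalog scores, and we take the score, the certificate and the teacher-forced batches from that paper. Its oracle lower bound concerns identifier repair under state-dependent scores, and does not address completion.

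The closest work on rounds is by Chaudhari (2026), who studies certified speculative decoding of semantic identifiers. That paper notes that every prefix above the $K$th score must be scored, gives a round bound for budgeted decoding, and quantifies the benefit of knowing the trie. We let batch sizes vary freely and compare total work with the smallest certificate. We know of no earlier determination of this trade-off.

**Speculation and latency.** Scoring a proposed sequence in one pass underlies speculative decoding (Leviathan et al., 2023) and SpecGR (Ding et al., 2026). Yao and Zhu (2026) find that roughly halving the prefix budget of a four-step decoder saves only about 6% of its latency. This supports counting rounds separately from work.

**Parallel search and limited adaptivity.** Comparison with the cheapest certificate follows the instance optimality of Fagin et al. (2003). Expanding the best frontier nodes together is standard in parallel branch-and-bound (Karp and Zhang, 1993), where the number of processors is fixed and nodes are reached through their parents. Equally spaced probes come from parallel searching (Snir, 1985).

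Competitive querying in rounds has been studied for uncertain intervals by Meißner (2018) and Erlebach et al. (2021). Hiding a random path that is revealed one step per round is a standard lower-bound device (Nisan and Wigderson, 1993; Brânzei and Li, 2022). Our lower bounds combine such paths at many scales, so that the competitive guarantee itself limits each batch.

## 6 Discussion and Conclusion

Under black-box teacher forcing, recursion (3) determines the worst-case cost of completing a ranking in few rounds. Refreshed prefix bounds already attain the optimal exponent. No tighter bound computed from the same evaluations can improve it, and neither can randomization or abandoning the certificate.

These are worst-case results, and the constants in (4) give no useful lower bound at BB's catalog sizes. The hard generators are constructed rather than trained, and they place mass on unoccupied identifiers. For fixed $L$, their alphabets grow with $n$. Better guarantees would require assumptions on the generator or the catalog, or information beyond next-token distributions.

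## Appendix A: Proofs and Hard Instances

### A.1 Certificates and sweeps

**Proof of Lemma 1.** The bound $U$ does not increase along a path, so every ancestor of a critical node is critical. Hence some critical node is unexpanded exactly when the frontier contains a critical node. In that case (2) fails, since $\widehat F\le F^*$.

Suppose instead that all critical nodes are expanded. Every item with $F(i)\ge F^*$ has a critical parent and is therefore scored. Thus $\widehat F=F^*$, while every frontier bound is below $F^*$, and (2) holds.

Call a critical node *terminal* if it has no critical child. One evaluation expands at most one terminal node. Evaluating one item below each terminal node expands every critical node. This gives the formula for $\mathrm{OPT}$. Finally, critical frontier nodes have disjoint subtrees, each containing a terminal node. ∎

**Proof of Lemma 2.** Every run of consecutive items missed by $\operatorname{Split}(v,b)$ has length at most

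$$
\max_j\big(\lceil ja/b\rceil-\lceil(j-1)a/b\rceil-1\big)<a/b.
$$

The items below an unexpanded descendant of $v$ form such a run. This proves the first claim.

Critical frontier nodes have strictly larger bounds than noncritical ones, and there are at most $\mathrm{OPT}\le k$ of them. The sweep therefore splits all of them. A critical node $w$ of the new frontier lies at or below a node $v$ of the old frontier. That node is critical, so the first claim applies to it. ∎

### A.2 A counterexample for fixed bounds

**Proof of Proposition 1.** Let $\pi=1/(2W+1)$. Take $W$ first tokens of probability $2\pi$, each leading to one item with correction $-\log8$. A further first token $u$ has probability $\pi$ and leads to $n-W$ items with correction zero. One of these, $i^*$, has conditional probability $2/3$ given $u$.

Then $F(i^*)=\log(2\pi/3)$. Every other item, and every node that is not a prefix of $i^*$, has score or bound at most $\log(\pi/3)$. Thus $\mathrm{OPT}=1$.

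A width-$W$ beam discards $u$ at the first step. All $n-W$ items below $u$ retain the bound $\log\pi$, which exceeds every score. BB's test fails until each of them has been evaluated. ∎

### A.3 The schedule and its exponent

The feasible set in (3) is closed and shrinks as $t$ grows. If $z_1\le\cdots\le z_{t-1}<T$, it contains $z_{t-1}$. By induction the recursion is well defined, with

$$
x_1=0,\qquad x_{t-1}\le x_t\le z_{t-1}. \tag{5}
$$

**Proof of Proposition 2.** Let $\varphi(u)=u$ on $[0,1]$ and $\varphi(u)=0$ elsewhere. Its integral is $1/2$.

*Upper bounds on $R_L(T)$.* Suppose $z_1,\ldots,z_t<T$. Fix $y\in[0,T]$, and let $t'\le t$ be the last index with $x_{t'}\le y$. The convex function $u\mapsto u+\sum_{s<t'}(z_s-u)_+$ is at most $T$ at $u=x_{t'}$ and equals $T$ at $u=T$. It is therefore at most $T$ at $y$. Indices $s>t'$ have $z_s-y>1$, and index $t'$ contributes at most one. Hence

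$$
\sum_{s\le t}\varphi(z_s-y)\le T-y+1.
$$

Each summand has integral $1/2$ over $[0,T]$, because $1\le z_s<T$. Integration gives $t\le T^2+2T$. The recursion therefore stops, and $R_L(T)\le(T+1)^2$ for every $L$. Since $R_L(1)=1$, this proves $T_{r,L}\ge\max\{1,\sqrt r-1\}$.

For $t\ge L+1$, the second constraint in (3) forces $x_t\ge z_{t-L+1}$. Hence $z_{2+j(L-1)}\ge1+j$ whenever this term is defined. For $r\ge2$, the value $T=\lceil(r-1)/(L-1)\rceil$ therefore has $R_L(T)\le r$. This proves $T_{r,L}\ge(r-1)/(L-1)$, which is trivial for $r=1$.

*Lower bounds on $R=R_L(T)$.* Fix $y\in[0,T-1)$. Since $x_R\ge T-1$, there is a first index $t$ with $x_t>y$. Then $y$ is infeasible at step $t$, and $z_s\le y+1$ for all $s<t$. Consequently,

$$
\sum_{s<R}\varphi(z_s-y)>T-y
\quad\text{or}\quad
\big|\{s:2\le s<R,\ y<z_s\le y+1\}\big|\ge L-1. \tag{6}
$$

If $R\le L$, the second alternative is impossible. Integrating the first over $[0,T-1)$ gives $(R-1)/2\ge(T^2-1)/2$. Thus $T_{r,L}\le\sqrt r$ when $L\ge r$.

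For general $L$ and $0\le y<T-L+1$, either alternative in (6) supplies at least $L-1$ indices $s<R$ with $y<z_s\le y+1$. Each index qualifies on a $y$-interval of length one. Hence $R-1\ge(L-1)(T-L+1)$, which is the remaining bound. ∎

### A.4 The upper bound in Theorem 1

Choose $T$ with $R=R_L(T)\le r$ and $C=n^{1/T}\le\frac32n^{\alpha(r,L)}$, and run Algorithm 1. If round $R$ is reached, it evaluates every item, since $C^{z_R}\ge n$. The algorithm therefore always ends with a certificate.

We claim that round $t$ is reached only if $\mathrm{OPT}\ge C^{x_t}$. This is clear when $x_t=0$. Suppose $x_t>0$ and $\mathrm{OPT}<C^{x_t}$, and suppose that round $t$ is reached.

Let $S=\{s<t:z_s\ge x_t\}$. By (5), $S$ is a nonempty interval of indices ending at $t-1$. Each round $s\in S$ contains a sweep with $k=\lfloor C^{x_t}\rfloor\ge\mathrm{OPT}$ and $b\ge C^{z_s-x_t}$.

Every $y\in[0,x_t)$ violates a constraint in (3). Letting $y$ increase to $x_t$ leaves two cases.

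*Case 1: $x_t+\sum_{s\in S}(z_s-x_t)\ge T$.* Let $s_0=\min S$. The root split in round $s_0$ leaves only frontier nodes of size less than $C^{T-z_{s_0}}$. Apply Lemma 2 to the later rounds in $S$. After round $t-1$, every critical frontier node has size less than

$$
C^{\,T-x_t-\sum_{s\in S}(z_s-x_t)}\le1.
$$

*Case 2: $S$ contains at least $L-1$ indices $s\ge2$.* After round one, every frontier node has depth at least one. By Lemma 2, after round $t-1$ every critical frontier node has depth at least $L$.

Every node has size at least one and depth at most $L-1$. In both cases no critical frontier node remains, so the algorithm stops before round $t$ by Lemma 1. This contradiction proves the claim.

Round $s$ has at most $R-s+1$ components, each with at most $2C^{z_s}$ items. If $t$ is the last round executed, the work is at most

$$
R(R+1)\,C^{z_t}\le2r^2C\cdot\mathrm{OPT}\le3r^2n^{\alpha(r,L)}\,\mathrm{OPT}.\qquad∎
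$$

### A.5 Hidden-path generators

All lower bounds use the following family, with $K=1$ and $d\equiv0$. Write $[b]=\{1,\ldots,b\}$.

**Catalog.** There are groups $g=1,\ldots,G$, and group $g$ has $m_g$ blocks. Block $(g,j)$ contains one item for each tuple

$$
(a_1,\ldots,a_k)\in[b_{g,1}]\times\cdots\times[b_{g,k}].
$$

The item's first token is the triple $(g,j,a_1)$. Each coordinate $a_s$ with $s\ge2$ and $b_{g,s}>1$ then takes one token, in order. Zeros pad the identifier to length $L$.

We require at most $n$ items in total, and at most $L-2$ such later coordinates in each group. Every item then ends in $0$, and we take $\Sigma_L=\{0,1\}$.

**Generators.** Choose one *secret* item in each block, uniformly and independently. Its *shadow* is the unoccupied identifier obtained by changing its last token to $1$. Choose weights $\pi_g\propto(8n)^{-g}$ with $\sum_gm_g\pi_g=1$.

The *null* measure puts mass $\pi_g$ on each shadow in group $g$. The measure *planted at $(g,j)$* moves the mass of that block from its shadow to its secret. For either measure $\mu$, let $\mu(v)$ be the mass below prefix $v$. Fix $0<\eta\le\pi_G/(8L)$ and define

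$$
p(a\mid v)=(1-\eta)\frac{\mu(va)}{\mu(v)}+\frac{\eta}{|\Sigma_{|v|+1}|}\qquad\text{if }\mu(v)>0.
$$

If $\mu(v)=0$, let $p(\cdot\mid v)$ be uniform. All these distributions are positive and normalized.

The *progress* of a block is the largest number of leading coordinates on which an evaluated item of that block agrees with its secret. It is zero if no item of the block has been evaluated.

**Lemma 3 (Hidden paths).**

1. *If the generator is planted at $(g,j)$, that block's secret is the unique Top-1 item, and $\mathrm{OPT}\le m_1+\cdots+m_g$.*
2. *With the same secrets, the null and planted generators give the same answer on every item except the planted secret.*
3. *Use the null generator, or one planted at a fixed block. Condition on the procedure's random bits, the answers so far, and the progress $e$ of some block. Then the coordinates $a_{e+2},\ldots,a_k$ of that block's secret are independent and uniform.*

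**Proof.** (1) Every complete identifier $w$ satisfies $P(w)\ge(1-L\eta)\mu(w)$. The planted secret thus has probability at least $\pi_g/2$.

Let $M$ be the part of the support of $\mu$ in groups $1,\ldots,g$. Later groups have total mass at most $n\cdot\pi_g/(8n)$. Hence

$$
P(M)\ge(1-L\eta)(1-\pi_g/8)\ge1-\pi_g/4.
$$

Every other item lies outside $M$, so it has probability at most $\pi_g/4$. The same bound holds for every node that is not a prefix of a member of $M$. All critical nodes are therefore expanded by evaluating the secrets of groups $1,\ldots,g$.

(2) The two generators differ only at the parent of the planted secret. No other item lies below that node.

(3) Every evaluated item either lies outside the block or differs from its secret within the first $e+1$ coordinates. The distributions along such an item do not depend on $a_{e+2},\ldots,a_k$. By induction on the rounds, replacing these coordinates by arbitrary values preserves every batch, every answer and the progress. The conditioning thus places no restriction on them. ∎

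Two remarks apply to all the lower bounds. Evaluating sequences outside the catalog would not help, since the generator is uniform at every prefix that is not a node. Also, every item except the planted secret has probability at most $L\eta$, and $\eta$ can be arbitrarily small. The bounds therefore persist if the output need only be within a fixed additive distance of the best score.

### A.6 The lower bound in Theorem 1

Fix an $r$-round procedure of ratio $\rho$, and any $T>T_{r,L}$. Then $z_1,\ldots,z_r<T$. Put $C=(n/(r+1))^{1/T}$. We show that

$$
C\le42r^4\rho. \tag{7}
$$

Since $(r+1)^{1/T}\le2r$, letting $T$ decrease to $T_{r,L}$ then gives the lower bound in (4). We may assume $C\ge1$.

**The instance.** Use $G=r+1$ groups and $k=r$ coordinates. Set $y_t=x_t$ for $t\le r$, and $y_{r+1}=T$. Define

$$
m_t=\lfloor C^{y_t}\rfloor,\qquad
b_{t,s}=\begin{cases}\lfloor C^{(z_s-y_t)_+}\rfloor,&s<t,\\[2pt]1,&s\ge t.\end{cases}
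$$

The last group consists of at most $C^T$ one-item blocks. For every other group, the first constraint in (3) bounds the number of items by $C^T$, and the second allows at most $L-2$ nontrivial coordinates after the first. The catalog therefore meets the requirements of Appendix A.5.

Since $\lfloor u\rfloor\ge u/2$ for $u\ge1$,

$$
m_tb_{t,s}\ge C^{z_s}/4\qquad(s<t). \tag{8}
$$

**The capped run.** Let $\varepsilon=1/(12r^2)$. Run the procedure on the null generator, but halt it before the first round $s$ in which it requests more than $\varepsilon C^{z_s}$ items. Let $X_s$ be the event that it is halted at round $s$.

For each group $t$, choose an independent uniform block index $J_t$. Let $Y_t$ be the event that the capped run evaluates the secret of $(t,J_t)$ before round $t$.

**Small batches rarely find a secret.** Fix a block $(t,j)$, and let $q_{s,j}$ count its items evaluated in round $s$ of the capped run. If its secret is evaluated before round $t$, there is a first round $s<t$ after which its progress is at least $s$. Some item in that round must match the secret's coordinate $a_s$.

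For $s=1$, the batch is independent of $a_1$. For $s\ge2$, the progress before that round is at most $s-2$, so $a_s$ is conditionally uniform by Lemma 3(3). Round $s$ is therefore the first such round with probability at most $\mathbb E[q_{s,j}]/b_{t,s}$. Averaging over $j$ and using (8) gives

$$
\Pr(Y_t)\le\sum_{s<t}\frac{\varepsilon C^{z_s}}{m_tb_{t,s}}\le4(t-1)\varepsilon. \tag{9}
$$

**Large batches are rarely requested.** Let $t\le r$. Run the uncapped procedure on the generator planted at $(t,J_t)$, with the same secrets and random bits. On $X_t\setminus Y_t$, Lemma 3(2) shows that it requests the same first $t$ batches as the null run. Its work then exceeds $\varepsilon C^{x_t+1}$.

By Lemma 3(1) and (5), its expected work is at most $\rho tC^{x_t}$. Markov's inequality and (9) give

$$
\Pr(X_t)\le4(t-1)\varepsilon+\frac{t\rho}{\varepsilon C}. \tag{10}
$$

**The last group is missed.** Now plant the generator at $(r+1,J_{r+1})$. If none of $X_1,\ldots,X_r,Y_{r+1}$ occurs, the procedure returns the output of the null run. That output is independent of $J_{r+1}$, so it equals the planted item with probability at most $1/m_{r+1}\le2/C$. By (9) and (10),

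$$
\frac23\le\Pr(\text{correct})
\le\frac{r(r+1)}2\Big(4\varepsilon+\frac{\rho}{\varepsilon C}\Big)+\frac2C
\le\frac13+\frac{12r^4\rho+2}{C}.
$$

Thus $C\le36r^4\rho+6\le42r^4\rho$, which proves (7).

**Binary alphabets.** Take $T>T_{r,\infty}$ and the schedule without the second constraint. Write $g,j,a_1,\ldots,a_r$ consecutively in binary, using $\lceil\log_2b\rceil\le2\log_2b$ bits for a field with $b$ values. This takes at most $2\log_2((r+1)C^T)=2\log_2n$ bits. Padding with zeros to length $L$ therefore leaves a final zero.

Define the generators from $\mu$ as before. Distinct items still have distinct parents, and the coordinates are still written in order after the block's name. The proof of Lemma 3, and hence the argument above, applies unchanged. ∎

### A.7 Proof of Theorem 2

**Upper bound.** Let $b=\lfloor\sqrt{\Lambda/2}\rfloor\ge2$ and $\ell=\min\{L,\lceil\log_bn\rceil\}\le D$. In phase $j=0,1,2,\ldots$, perform $\ell$ rounds of $\operatorname{Sweep}(b^j,b)$. Stop as soon as (2) holds.

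Put $J=\lceil\log_b\mathrm{OPT}\rceil$. By Lemma 2, a critical frontier node remaining after phase $J$ would have depth at least $\ell$ and size less than $n/b^\ell$. This is impossible by the choice of $\ell$. The work is therefore at most

$$
\ell b\sum_{j\le J}b^j\le2\ell b^{J+1}\le2b^2\ell\cdot\mathrm{OPT}\le\Lambda D\cdot\mathrm{OPT}.
$$

There are at most $\ell(J+1)$ rounds. Since $\Lambda<2(b+1)^2\le b^5$, this is $O(\tau\min\{L,\tau\})$.

**Expected progress.** For both lower bounds, use Appendix A.5 with $k=H\le L-1$ coordinates. Take $b_{g,1}=1$ and $b_{g,s}=B$ for $2\le s\le H$. A secret has been evaluated exactly when its block has progress $H$.

Suppose a round evaluates $q$ items in a block. To raise the progress by at least $1+i$, where $i\ge1$, one of them must match $i$ coordinates that are uniform by Lemma 3(3). This has conditional probability at most $qB^{-i}$. Hence

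$$
\mathbb E[\text{gain in progress}\mid\text{past}]\le\min\{1,q\}+\frac q{B-1}. \tag{11}
$$

Extend the procedure by one final round that evaluates its output. On a planted instance, the extended procedure evaluates the planted secret with probability at least $2/3$.

**Part 1.** Take one planted block with $B=2$ and $H=D-1$. It has $2^{H-1}\le n$ items, and $\mathrm{OPT}=1$. By (11), the expected final progress is at most twice the expected work. Thus $2H/3\le2(\rho+1)$, which gives $\rho\ge(D-4)/3$.

**Lower bound in part 2.** Suppose an $r$-round procedure has ratio $\rho=\Lambda D$. Set

$$
B=\lceil\Lambda^6\rceil,\qquad G=\lfloor\tfrac12\log_Bn\rfloor,\qquad H=\min\{L-1,G\},\qquad m_g=B^{g-1}.
$$

We have $G\ge\lfloor\tau/14\rfloor$. If $G<8$, then $\tau$ is bounded, and it suffices to note that at least one round is necessary. Assume $G\ge8$. The catalog has at most $B^{G+H-1}\le n$ items.

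If $H=L-1$, then $D/H\le2$. Otherwise $H\ge\frac14\log_Bn$, while $D\le2\log_2n$. In both cases $D/H\le8\log_2B\le24\Lambda$. Since $\Lambda\ge8$,

$$
144\rho/H\le3456\Lambda^2\le B-1. \tag{12}
$$

Run the extended procedure on the null generator. Let $Q_s$ be the size of batch $s$, and let $S_s=Q_1+\cdots+Q_s$. Both are determined before the answers of round $s$ arrive. Let $N_g$ count the rounds with

$$
Hm_g/8<S_s\le18\rho m_g.
$$

By (12), these intervals are disjoint for different $g$. Hence $\sum_gN_g\le r+1$.

Fix $g$, and plant the generator at a uniform block of group $g$. Then $\mathrm{OPT}\le2m_g$, so the extended procedure has expected work at most $2\rho m_g+1\le3\rho m_g$. With probability at least $2/3-1/6=1/2$, it evaluates the planted secret and has total work at most $18\rho m_g$.

By Lemma 3(2), the null run requests the same batches up to and including the first that contains this secret. So in the null run, the rounds with $S_s\le18\rho m_g$ give a uniform block of group $g$ expected progress at least $H/2$.

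On the other hand, averaging (11) over the blocks bounds the expected gain in round $s$ by

$$
\min\Big\{1,\frac{Q_s}{m_g}\Big\}+\frac{Q_s}{m_g(B-1)}.
$$

Sum this over the rounds with $S_s\le18\rho m_g$. The first term contributes at most $H/8$ from rounds with $S_s\le Hm_g/8$, and at most $N_g$ from the others. The second contributes at most $18\rho/(B-1)\le H/8$, by (12). Therefore $\mathbb E[N_g]\ge H/4$.

Summing over the groups gives $r+1\ge GH/4$. Since $GH\ge8$, it follows that

$$
r\ge GH/8=\Omega(\tau\min\{L,\tau\}).\qquad∎
$$
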